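# Checkpointing with many fault predictors: what precision, recall and windows determine

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fault predictor is usually described by its precision, its recall and the length of its prediction windows. We determine what checkpointing waste these numbers guarantee, for any number of predictors, any fault law and any dependence between them. All checkpoints have the same duration $C$, and each alarm comes a time $C$ before its window.

We give a strategy in which the predictors vote on the checkpointing period. Its waste is bounded by Young's waste times the Bhattacharyya coefficient of the predictors' ROC hull, plus one checkpoint per alarm and a fixed cost per fault. For long jobs and windows of positive length, no strategy can guarantee a better leading term as checkpoint, downtime and recovery times tend to zero. Whenever these times sum to at most the mean time between faults, the guarantee of the best subset of predictors is optimal for long jobs up to a universal constant, even with Exponential faults.

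We then assume that the best precision–recall curve is known for every window length. Up to fixed costs per fault, these curves determine the optimal waste of the given system within a factor $O(\log G/\log\log G)$, where $G$ is the best possible gain over Young's waste. This factor is tight. It drops to a constant when the optimal waste, fixed costs included, grows at most like a power $\alpha<1$ of the checkpoint duration.

## 1 Introduction

Consider a job on a platform whose mean time between faults (MTBF) is $\mu$. If a checkpoint lasts $C$, the classical period is about $\sqrt{2\mu C}$, and a fraction of about $\sqrt{2C/\mu}$ of the time is wasted [15, 9]. A fault predictor can reduce this waste. It has a recall $r$ and a precision $p$, and it announces windows of length $I$ in which a fault is likely.

Aupy, Robert, Vivien and Zaidouni [1] analyzed three strategies for one such predictor, under the hypothesis that events do not overlap. They also noted that algorithm designers need more from prediction studies. In particular, they asked for the precision as a function of the recall, and for both as functions of the window length. Suppose that we had these data. How should the different operating points be combined? What waste do they guarantee, and could another strategy do better? Do the complete curves tell us what a predictor is worth?

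We answer these questions when regular and proactive checkpoints have the same duration. Faults may strike during checkpoints and recoveries, windows may overlap, and no independence is assumed. Our contributions are the following.

**(i) A waste formula for any family of predictors.** Represent each predictor by the point $(x,r)$, where $x=rI/(p\mu)$ bounds the fraction of time spent in its windows. Choose a set of predictors, and let $(x_l,r_l)$, $0\le l\le k+1$, be the vertices of the upper convex hull of their points together with $(0,0)$ and $(1,1)$. With downtime $D$ and recovery time $R$, our strategy achieves, up to an arbitrarily small term,

$$\mathrm{Waste}\le\sqrt{\frac{2C}{\mu}}\ \sum_{l=1}^{k+1}\sqrt{(x_l-x_{l-1})(r_l-r_{l-1})}\;+\;\frac C\mu\sum_{l=1}^k\frac{r_l}{p_l}\;+\;\frac{C+D+R}{\mu}. \tag{1}$$

**(ii) Matching lower bounds against all strategies.** For long jobs and windows of positive length, the first term of (1), taken over all the predictors, is the exact leading term of the best possible guarantee as $C,D,R\to0$. For long jobs and any parameters with $C+D+R\le\mu$, the best choice of predictors in (1) is optimal up to a universal constant, even when faults are Exponential.

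**(iii) The value of the complete curves.** Suppose that every achievable triple $(p,r,I)$ is known. Then (1) approximates the optimal waste of the *actual* system within a factor $O(\log G/\log\log G)$, up to fixed costs per fault. Here $G$ is the optimal gain over Young's waste. The factor is constant if the optimal waste, fixed costs included, grows at most like a power $\alpha<1$ of the checkpoint duration. With $k$ operating points, for fixed $k$, the factor is of order $G^{1/(k+1)}$ in the worst case.

**(iv) A limit on these metrics.** Two systems can have the same MTBF and exactly the same curves at all window lengths, and yet have optimal wastes that differ by a factor $\Omega(\log(\mu/C)/\log\log(\mu/C))$.

Section 2 sets up the framework. Section 3 presents the strategy and Section 4 proves its optimality. Section 5 deals with complete curves. We discuss related work in Section 6 and conclude in Section 7.

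## 2 Framework

### 2.1 Checkpointing model

The job runs during $[0,H]$ and is struck by $N$ faults at distinct random dates. We set $\mu=H/\mathbb E[N]$ and assume $C\le\mu\le H$. At time $t$ the scheduler knows the faults up to and including $t$, and possibly other information, such as logs or sensor readings. Formally, this information is a filtration. A *system* is the joint law of the faults and the information. It is arbitrary, and the scheduler's decisions do not affect it.

The initial state is saved. The job computes whenever it is not checkpointing, down or recovering. A checkpoint lasts $C$ and saves all earlier work, unless a fault strikes strictly before its end. A fault destroys the unsaved work and interrupts any ongoing operation. It is followed by a downtime $D$ and a recovery $R$.

A *strategy* is any rule, possibly randomized, that starts checkpoints on the basis of the available information. Time is *wasted* if it is spent in a checkpoint, a downtime or a recovery, or on work that is later destroyed. The *waste* is the expected wasted time divided by $H$. We mostly use the *loss per fault*

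$$w=\mu\cdot\mathrm{Waste}.$$

We write $w^*$ for the infimum of $w$ over all strategies. These strategies may be tailored to the system.

### 2.2 Fault predictors

A *predictor* with window length $I\ge0$ is a rule, possibly randomized, that raises alarms on the basis of the available information. As in [1], an alarm leaves just enough time for one checkpoint: an alarm at time $t$ designates the window $[t+C,t+C+I]$.

A fault is an *echo* if it strikes at most $C$ after the previous fault or after time $0$. An echo destroys at most $C$ units of work. A predictor *misses* a fault if the fault is not an echo and lies in none of its windows. Figures measured without this exemption remain valid, since it can only reduce the number of misses.

### 2.3 Alarm and miss rates

A predictor with window length $I$ *meets the entry* $(a,m,I)$, where $a\ge0$ and $0\le m\le1$, if it raises at most $a\,\mathbb E[N]$ alarms and misses at most $m\,\mathbb E[N]$ faults in expectation. We write

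$$r=1-m,\qquad v=aI,\qquad x=v/\mu .$$

A predictor with recall $r\in(0,1]$ and precision $p\in(0,1]$ has $a=r/p$. We call such entries *standard*.

A *data sheet* $\mathcal S$ is a set of entries. A system *satisfies* $\mathcal S$ if each entry is met by some predictor. These may be different tools, or different settings of one tool.

For a finite set $J$ of entries, let $h_J$ be the least concave function on $[0,1]$ lying above $(0,0)$, $(1,1)$ and the points $(x_j,r_j)$, $j\in J$, with $x_j<1$. It is nondecreasing and at most $1$. Its graph is the ROC hull of $J$. Define

$$B(J)=\int_0^1\sqrt{h_J'(u)}\,du,\qquad F(J)=C\sum_{j\in J}a_j+B(J)\sqrt{2\mu C}.$$

The Bhattacharyya coefficient $B(J)$ is the first sum in (1). Let $F_*(\mathcal S)$ be the infimum of $F(J)$ over finite sets $J\subseteq\mathcal S$. Let $F_k(\mathcal S)$ be the same infimum restricted to $|J|\le k$.

## 3 Checkpointing strategy

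### 3.1 Description of strategy Vote

Fix $J$ and keep only the predictors that give vertices of its hull. Number them $1,\dots,k$ from left to right, and set $(v_0,r_0)=(0,0)$ and $(v_{k+1},r_{k+1})=(\mu,1)$. The strategy uses periods $0<T_1<\dots<T_{k+1}$, chosen below.

Predictor $l$ is *on* during $[t,t+I_l]$ after each of its alarms $t$, and *off* otherwise. Every predictor that is off votes for a longer period:

$$T(t)=T_1+\sum_{l\text{ off at }t}(T_{l+1}-T_l).$$

**Strategy Vote.**

1. Draw $\xi$ uniformly in $[0,1)$, and run the clock $\Theta(t)=\xi+\int_0^t du/T(u)$.
2. Request a checkpoint at each alarm, and each time $\Theta$ reaches an integer.
3. Execute a request if the job is computing. Otherwise drop it.

Apart from $C$, the strategy needs only the alarms, the entries and $\mu$.

### 3.2 Waste of Vote

**Theorem 1.** *Let $J$ be a finite set of entries and $\varepsilon>0$. With suitable periods, Vote has $w\le F(J)+C+D+R+\varepsilon$ in every system of MTBF $\mu$ that satisfies $J$.*

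*Proof.* We bound the number of requests, and then the destroyed work.

**Requests.** At time $t$, let $Z$ be the union of the intervals $[T_l,T_{l+1}]$ over the predictors that are on. It is a subset of $[T_1,T_{k+1}]$ of length $T_{k+1}-T(t)$. Since $u^{-2}$ decreases, $\int_Z u^{-2}du\ge\int_{T(t)}^{T_{k+1}}u^{-2}du$. In other words,

$$\frac1{T(t)}\le\frac1{T_{k+1}}+\sum_{l\text{ on}}\Big(\frac1{T_l}-\frac1{T_{l+1}}\Big).$$

Predictor $l$ is on for an expected time at most $v_l\,\mathbb E[N]$. The expected number of clock requests is $\mathbb E\int_0^H dt/T(t)$, which is therefore at most $\mathbb E[N]\sum_{l=1}^{k+1}(v_l-v_{l-1})/T_l$.

**Destroyed work.** Condition on the faults and the alarms. Let $f$ be a fault that is not an echo, and put $t=f-C$. Let $s$ be the last request in $[0,t]$, or $0$ if there is none.

The fault $f$ destroys no work done before $s$. Indeed, suppose that a checkpoint starts or is in progress at $s$. Then it either ends by $f$ or is interrupted by an earlier fault. If instead the job is down or recovering at $s$, it holds no unsaved work. So $f$ destroys at most $C+(t-s)$ units of work.

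There is no alarm in $(s,t]$, so $T(u)\le T(t)$ for $u\in[s,t]$. The clock reaches no integer in $(s,t]$ either. Hence $(t-s)/T(t)\le\Theta(t)-\Theta(s)$ is at most the fractional part of $\Theta(t)$, which is uniform on $[0,1)$. The mean of $t-s$ is thus at most $T(t)/2$.

Predictor $l$ is off at $t$ exactly when it misses $f$. The expected sum of $T(f-C)$ over the faults that are not echoes is therefore at most

$$\mathbb E[N]\Big(T_1+\sum_{l=1}^k m_l(T_{l+1}-T_l)\Big)=\mathbb E[N]\sum_{l=1}^{k+1}(r_l-r_{l-1})T_l .$$

Each request costs at most $C$. Each fault adds at most $D+R$, and an echo destroys at most $C$. Altogether,

$$w\le C\sum_{l=1}^ka_l+\sum_{l=1}^{k+1}\Big(\frac{C(v_l-v_{l-1})}{T_l}+\frac{(r_l-r_{l-1})T_l}{2}\Big)+C+D+R .$$

We take

$$T_l=\sqrt{\frac{2C\,(v_l-v_{l-1})}{r_l-r_{l-1}}}.$$

These periods increase because the hull is concave, and the second sum becomes $B(J)\sqrt{2\mu C}$. The formula may give $T_1=0$ or $T_{k+1}=\infty$. In that case a small or large finite value costs at most $\varepsilon$. ∎

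With one predictor such that $I<p\mu$, the periods are

$$T_1=\sqrt{2CI/p},\qquad T_2=\sqrt{2C(\mu-rI/p)/(1-r)},$$

and $B=\sqrt{xr}+\sqrt{(1-x)(1-r)}$. For $I=0$, $T_2$ is the known period $\sqrt{2\mu C/(1-r)}$ [11, 2]. For $I\ge p\mu$ we have $B=1$, and the guarantee does not improve on Young's waste.

### 3.3 Waste minimization

An optimal set $J$ can be taken to consist of the vertices of its own hull. It is thus a concave path from $(0,0)$ to $(1,1)$, and its cost is additive along the path. Dynamic programming over the last two vertices finds it with $O(|\mathcal S|^3)$ operations.

We will use the following upper bound, which requires no concavity.

**Lemma 1.** *For any sequence of entries numbered $1,\dots,k$, forming a set $J$, and with $m_0=1$,*

$$F(J)\le\sum_{l=1}^k\Big(Ca_l+\sqrt{2Cv_lm_{l-1}}\Big)+\sqrt{2C\mu m_k}.$$

*Proof.* Put $x_{k+1}=1$, $u_0=0$ and $u_l=\min(1,\max_{1\le j\le l}x_j)$. Then $u_l-u_{l-1}\le x_l$ and $1-h_J(u_{l-1})\le m_{l-1}$. By the Cauchy–Schwarz inequality, $\int_{u_{l-1}}^{u_l}\sqrt{h_J'}\le\sqrt{x_lm_{l-1}}$. Sum over $l=1,\dots,k+1$. ∎

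## 4 Lower bounds

**Theorem 2.** *Let $\mathcal S$ be a finite sheet of standard entries. Fix $C\le\mu$, $D$ and $R$. The following hold for all sufficiently large $H$.*

*(a) If all windows have positive length, some system of MTBF $\mu$ satisfies $\mathcal S$ and has*
$$w^*\ge B(\mathcal S)\sqrt{2\mu C}-2C.$$

*(b) If $C+D+R\le\mu$, some system whose faults form a Poisson process of rate $1/\mu$ satisfies $\mathcal S$ and has*
$$w^*\ge\frac{F_*(\mathcal S)+C+D+R}{1000}.$$

By Theorem 1 and part (a), the best waste that can be guaranteed from such a sheet is

$$B(\mathcal S)\sqrt{2C/\mu}+O\big((C+D+R)/\mu\big),$$

where the implied constant depends on $\sum_j a_j$. Part (b) is uniform in the sheet. It covers short windows and costly false alarms, where the expansion above says little. We have not optimized its constant.

### 4.1 The leading term

*Proof of Theorem 2(a).* Write $h=h_{\mathcal S}$, and note that $h(0)=0$. Fix a small $\eta>0$. Let the faults form a Poisson process whose expected count in $[0,t]$ is

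$$\frac H\mu\,h\Big(\min\Big(1,\frac{t}{(1-\eta)H}\Big)\Big).$$

The only information is the past faults.

Predictor $j$ raises $\lfloor a_jH/\mu\rfloor$ alarms, at times $0,I_j,2I_j,\dots$, and stops early if it reaches $H$. For large $H$ its windows cover $(C,(1-\eta)\min(x_j,1)H]$. It misses at most $(H/\mu)(1-h(\min(x_j,1)))\le m_jH/\mu$ faults in expectation. So the system satisfies $\mathcal S$.

Take any strategy. Let $A(t)$ be the time elapsed since the last fault, the end of the last completed checkpoint, or time $0$, whichever is latest. The wasted time is at least $C$ per completed checkpoint plus $\sum_fA(f^-)$.

Consider a segment of length $\Delta$ on which the fault rate is a constant $\lambda$. Let $n_c$ checkpoints end in it and $n_f$ faults strike it. The expectation of $\sum A(f^-)$ over the segment is $\lambda\,\mathbb E\int A$. The segment splits into at most $n_c+n_f+1$ pieces, on each of which $A$ grows at unit speed. Hence

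$$Cn_c+\lambda\int A\ \ge\ Cn_c+\frac{\lambda\Delta^2}{2(n_c+n_f+1)}\ \ge\ \Delta\sqrt{2C\lambda}-C(n_f+1).$$

Summing over the at most $|\mathcal S|+1$ segments of the hull gives

$$w\ge B(\mathcal S)\sqrt{2(1-\eta)\mu C}-C-C(|\mathcal S|+1)\mu/H .$$

Take $\eta$ small and then $H$ large. ∎

### 4.2 A bound for all parameters

We need one system that respects all the entries simultaneously. We first distribute the cost $F_*$ over time scales. We then turn this distribution into a list of possible dates for each fault.

Take $C=1$ as the time unit, and let $L$ be the least integer with $2^L>\mu$. Add to the sheet two dummy triples, $(a,v,m)=(0,0,1)$ and $(0,\mu,0)$. They represent the points $(0,0)$ and $(1,1)$. They do not change $F_*$, and Lemma 1 applies to them as well.

**Lemma 2.** *There are a number $\nu\ge\max(0,(F_*(\mathcal S)-1)/2)$ and a nondecreasing function $\tau:(0,\nu]\to[1,2^L]$ with the following property. For every triple $(a,v,m)$ of the extended sheet and all $0<X\le Y$, writing $\psi=a+v/X+mY$,*

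$$\int_{\{\tau\le Y\}}\min(\tau/X,1)\le7\psi,\qquad\int_{\{\tau>Y\}}Y/\tau\le6\psi .$$

*Proof.* For integers $0\le s\le t\le L$, let

$$\varphi(s,t)=\min\big(a+v2^{-s}+m2^t\big),$$

where the minimum is over the triples. Let $P(t)$ be the least sum of $\varphi$ over a partition of $\{0,\dots,t\}$ into intervals, with $P(-1)=0$.

Take an optimal partition $[s_1,t_1],\dots,[s_k,t_k]$ for $P(L)$, and apply Lemma 1 to its minimizing triples. We have

$$\sqrt{2v_lm_{l-1}}\le v_l2^{-s_l}+m_{l-1}2^{s_l-1},\qquad\sqrt{2\mu m_k}\le\tfrac12+m_k2^L .$$

Since $s_1=0$ and $s_l-1=t_{l-1}$, this gives $F_*(\mathcal S)\le P(L)+1$.

Put $n_i=P(i)-P(i-1)$. These numbers are nonnegative, because shortening the last interval of a partition does not raise its cost. By the definition of $P$,

$$\sum_{i=s}^tn_i\le\varphi(s,t). \tag{2}$$

Call $i$ *heavy* if $\sum_jn_j2^{-|j-i|}\le6n_i$. Since $\sum_{d\in\mathbb Z}2^{-|d|}=3$, the other indices have total weight at most $\frac36P(L)$. Let $\tau$ take the value $2^i$ on an interval of length $n_i$ for each heavy $i$, in increasing order. Then $\nu\ge P(L)/2$.

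It remains to bound the contributions of three ranges of values.

- By (2), the values in $[X,Y]$ contribute at most $\psi$.
- Let $i$ be the largest heavy index with $2^i<X$, if there is one. The values below $X$ contribute at most $6n_i2^i/X\le6(a+v2^{-i}+m2^i)2^i/X\le6\psi$.
- Let $i$ be the smallest heavy index with $2^i>Y$, if there is one. The values above $Y$ contribute at most $6n_iY/2^i\le6(a+v2^{-i}+m2^i)Y/2^i\le6\psi$. ∎

**Lemma 3.** *There is an integer $M\ge1$ with $F_*(\mathcal S)\le168(M-1)+337$, and there are numbers $g_1,\dots,g_M\ge1$, such that*

$$\sum_{l=2}^M\frac1{g_l}\le\frac16,\qquad\sum_{l=1}^{M-1}g_l\le\frac\mu6 .$$

*Moreover, for each standard entry of $\mathcal S$, with $I'=\max(I,1)$, there is an index $i\in\{1,\dots,M\}$ such that*

$$\sum_{l<i}\min(g_l/I',1)\le\frac1{2p},\qquad\sum_{l>i}\frac1{g_l}\le1-r. \tag{3}$$

*Proof.* Let $M=\max(1,\lfloor\nu/84\rfloor)$. Then $F_*\le2\nu+1\le168(M+1)+1$. If $M=1$, take $g_1=1$, and all the sums are empty.

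Otherwise put $g_l=\tau(84l)$. By monotonicity, a nondecreasing function of $g_l$ is at most its average along $\tau$ over $[84l,84l+42]$, for $l<M$. Similarly, $1/g_l$ is at most the average of $1/\tau$ over $[84l-42,84l]$.

Lemma 2 for the first dummy triple, with $X=Y=1/2$, gives $\int1/\tau\le6$. For the second, with $X=Y=2^L$, it gives $\int\tau\le7\mu$. Dividing by $42$ proves the first two bounds.

Now fix an entry and put $\bar a=1/p$, so that $a\le\bar a$ and $v\le\bar aI'$. Suppose first that $m>0$. We apply Lemma 2 in one of two ways.

- If $I'\le\bar a/m$, take $X=I'$ and $Y=\bar a/m$. Then $\psi\le3\bar a$.
- Otherwise take $X=Y=\sqrt{\bar aI'/m}$. Then $\psi\le3mY$, and $mY^2/I'=\bar a$.

In both cases,

$$\int_{\{\tau\le Y\}}\min(\tau/I',1)\le21\bar a,\qquad\int_{\{\tau>Y\}}1/\tau\le18m .$$

Let $u$ be the length of $\{\tau\le Y\}$, and let $i$ be an integer in $\{1,\dots,M\}$ closest to $u/84$. For $l<i$ we have $84l+42\le u$, and for $i<l\le M$ we have $84l-42\ge u$. Dividing the two integral bounds by $42$ gives (3).

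If $m=0$, replace it by a positive number so small that $Y\ge2^L$. Then $u=\nu$ and $i=M$, so the second sum in (3) is empty. ∎

*Proof of Theorem 2(b).*

**The system.** Draw a Poisson process of *announcements* of rate $1/\mu$ on the real line. An announcement $z$ has the candidate dates $z_1=z$ and $z_{l+1}=z_l-g_l$, for $l<M$. It causes exactly one fault, independently of the other announcements. This fault is at $z_l$ with probability $1/g_l$ for $l\ge2$, and at $z_1$ with the remaining probability, which is at least $5/6$. Independent displacements preserve a homogeneous Poisson process, so the faults are Poisson with rate $1/\mu$.

All announcements are known at time $0$. When a fault strikes, its announcement is revealed. Let $d=z_1-z_M\le\mu/6$. Call $z$ *interior* if $z\in[d+1,H]$. The fault dates of the other announcements are disclosed at time $0$.

**The predictors.** Fix an entry, and take $i$ as in (3). For an interior announcement, cover $z_i,\dots,z_1$ from left to right by windows of length $I$, each starting at the first uncovered date. The gaps between two consecutive window starts contribute at least $1$ to the first sum in (3). The number of windows is therefore at most $1+\lfloor1/(2p)\rfloor\le1/p$.

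At time $z_i-1$ it is known whether the fault has struck at an earlier candidate date. By (3), it has not with some probability $\rho\ge r$. In that case the predictor commits, with probability $r/\rho$, to raising these windows. It thus catches the fault with probability $r$, and raises at most $r/p$ alarms on average.

For a disclosed fault in $(1,H]$, it raises one window at the fault date with probability $r$. Faults in $(0,1]$ are echoes. So the entry is met.

**The loss.** Take any strategy and an interior announcement $z$. Condition on all announcements, on the faults of the other announcements, and on all random choices of the predictors and the strategy. The run in which the fault of $z$ is at $z_l$ agrees, before $z_l$, with the run in which it is at $z_1$. For each $l<M$ there are two cases.

1. In the second run, a completed checkpoint lies within $[z_{l+1},z_l]$. One time unit of this interval is then wasted with probability at least $5/6$.
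2. No such checkpoint exists. A fault at $z_l$ then wastes the whole interval, whose length is $g_l$. The expected waste is at least $1$ if $l\ge2$, and at least $5/6$ if $l=1$.

So the expected wasted time in $[z-d,z]$ is at least $\frac56(M-1)$.

Keep only the announcements that have no other announcement in $[z-d,z)$. Their intervals are disjoint, and their density is $e^{-d/\mu}/\mu>5/(6\mu)$. For large $H$ we obtain $w\ge\frac23(M-1)$.

Finally, let $\delta=1+D+R\le\mu$. A gap of length $\gamma$ between consecutive faults wastes at least $\min(\gamma,\delta)$. The mean of this quantity is $\mu(1-e^{-\delta/\mu})\ge(1-1/e)\delta$. Hence $w\ge\delta/2$ for large $H$, and

$$F_*+\delta\le168(M-1)+338\,\delta\le(252+676)\,w\le1000\,w.\qquad∎$$

## 5 Complete precision–recall curves

Theorem 2 concerns the worst system compatible with a sheet. We now fix a system and compare with its own optimum. Its *complete sheet* $\mathcal S^*$ is the set of all entries met by some predictor in that system. It records the best precision–recall curve at every window length.

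Let $w^*(c)$ be the optimal loss per fault in the same system when checkpoints last $c\ge C$. Define

$$\mathrm{Opt}(c)=w^*(c)+4c,\qquad G=\max\Big(1,\frac{\sqrt{2\mu C}}{\mathrm{Opt}(C)}\Big).$$

Each fault that is not an echo wastes at least $C$. So $\mathrm{Opt}(C)=\Theta(w^*)$ whenever a constant fraction of the faults are not echoes. Theorem 1 gives $\mathrm{Opt}(C)\le F_*(\mathcal S^*)+5C+D+R$. The next theorem is the converse.

### 5.1 What the curves determine

**Theorem 3.** *The following hold in every system.*

*(a) For every $k\ge1$,*
$$F_k(\mathcal S^*)\le\big(k+5\sqrt k\,G^{1/(k+1)}\big)\,\mathrm{Opt}(C).$$
*In particular, $F_*(\mathcal S^*)\le6k_0\,\mathrm{Opt}(C)$, where $k_0$ is the least positive integer with $k_0^{k_0+1}\ge G^2$. As $G\to\infty$, $k_0=O(\log G/\log\log G)$.*

*(b) We have*
$$F_*(\mathcal S^*)\le50\sum_{i\ge0:\ 2^iC\le\mu}2^{-i}\,\mathrm{Opt}(2^iC).$$
*In particular, suppose that $\mathrm{Opt}(c)\le\kappa(c/C)^\alpha\,\mathrm{Opt}(C)$ for $C\le c\le\mu$, with $\alpha<1$. Then $F_*(\mathcal S^*)\le50\kappa\,\mathrm{Opt}(C)/(1-2^{\alpha-1})$.*

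Young's law corresponds to $\alpha=1/2$. Both parts rest on the fact that a strategy is itself a predictor.

**Lemma 4.** *Take a strategy with checkpoint duration $c\ge C$ and loss $w$. There is a finite random set $Q$ of dates, each known a time $C$ in advance, and there is a number $\ell(f)$ for each fault $f$ that is not an echo, such that*

$$c\,\mathbb E|Q|\le(w+4c)\,\mathbb E[N],\qquad\mathbb E\sum_f\ell(f)\le w\,\mathbb E[N],\qquad Q\cap[f-\ell(f),f]\ne\emptyset .$$

*Proof.* Let $Q$ consist of the dates $t+C$, where $t$ is time $0$, a fault, or the start of a checkpoint. Each completed checkpoint wastes $c$, and at most $N+1$ checkpoints are not completed. Since $\mathbb E[N]\ge1$, the first bound follows.

Let $t$ be the latest of time $0$, the fault preceding $f$, and the start of the last checkpoint completed by $f$. Put $\ell(f)=f-t$. Then $t+C\le f$. The intervals $[t,f]$ are entirely wasted and have disjoint interiors, which gives the second bound. ∎

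*Proof of Theorem 3(a).* Take a strategy with $c=C$, and put $w'=w+4C$. Let $b=2G^{2/(k+1)}$ and $I_l=b^lw'$ for $1\le l\le k$. Predictor $l$ starts a window of length $I_l$ at each date of $Q$, and can miss only faults with $\ell(f)>I_l$.

By Lemma 4, it meets an entry $(w'/C,m_l,I_l)$, where $m_l\,\mathbb E[N]$ is the expected number of such faults. Since $b\ge2$, we have $\sum_{l:\,I_l<\ell}I_l\le2\ell$ for every $\ell$. Therefore

$$\sum_{l=1}^kI_lm_{l-1}\le bw'+b\sum_{l=1}^kI_lm_l\le3bw' .$$

Markov's inequality also gives $m_k\le b^{-k}$. By Lemma 1, the Cauchy–Schwarz inequality and $\sqrt{2\mu C}\le Gw'$,

$$F_k\le kw'+w'\sqrt{6kb}+Gw'b^{-k/2}\le w'\big(k+(\sqrt{12k}+1)\,G^{1/(k+1)}\big).$$

Let $w$ tend to $w^*$. ∎

*Proof of Theorem 3(b).* Take $C=1$ and $L$ as in Section 4.2. Define

$$\Phi(I,c)=\inf\{ca+Im:(a,m,I)\in\mathcal S^*\},\qquad\Psi(c)=\sum_{l=0}^L\Phi(2^l,c).$$

Apply Lemma 1 to nearly optimal entries for $\Phi(2^l,1)$, $l=0,\dots,L$. We have $\sqrt{2a_l2^lm_{l-1}}\le a_l+2^{l-1}m_{l-1}$, with $m_{-1}=1$, and $\sqrt{2\mu m_L}\le\frac12+2^Lm_L$. Hence $F_*\le2\Psi(1)+1$.

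We claim that, for $c\ge1$,

$$\Psi(c)\le\tfrac12\Psi(2c)+24\,\mathrm{Opt}(c). \tag{4}$$

Take a strategy for duration $c$, with loss $w$, and its set $Q$. Fix $I=2^l$ with $0\le l<L$, and take any predictor with windows of length $2I$. We show how to halve its windows at little cost.

**The new predictor.** Let $Z$ be the intersection of the union of the old windows with $Q+[0,I/2]$. Cover $Z$ greedily from left to right by windows of length $I$. This uses the least possible number of windows. It also defines a predictor, because $Z$ is a finite union of closed intervals, each known one time unit before its left end. A fault missed by the new predictor was either missed by the old one or has $\ell(f)>I/2$.

**Its extra alarms.** Without increasing their number, replace the old windows by intervals $W$ of length $2I$ that have disjoint interiors and cover them. A greedy cover does this. The set $Z\cap W$ needs one window of length $I$ if its diameter is at most $I$. Otherwise it needs at most two, and we call $W$ *bad*.

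Extend a bad $W$ to the left by $I/2$. The extension contains two dates of $Q$ more than $I/2$ apart. It therefore contains gaps between consecutive dates of $Q$ of total length above $I/2$, each of length at most $5I/2$. Each gap lies in at most two extensions. So the number of bad intervals is at most

$$\beta_I=4\sum_{\text{gaps }\gamma\le5I/2}\gamma/I .$$

**Summing over scales.** Since $ca+Im=\frac12(2ca+2Im)$, we have shown that

$$\Phi(I,c)\le\tfrac12\Phi(2I,2c)+\frac{c\,\mathbb E[\beta_I]+I\,\mathbb E\#\{f:\ell(f)>I/2\}}{\mathbb E[N]} .$$

When $I$ ranges over powers of two, each gap contributes at most $20$ to $\sum_I\beta_I$. Each fault contributes at most $4\ell(f)$ to $\sum_II\,\mathbf 1[\ell(f)>I/2]$. Back-to-back windows give $\Phi(2^L,c)\le2c$. By Lemma 4,

$$\Psi(c)-\tfrac12\Psi(2c)\le20(w+4c)+4w+2c\le24(w+4c),$$

which proves (4).

Iterate (4) for $c=1,2,\dots,2^{L-1}$. The predictor without alarms gives $\Psi(2^L)\le2^{L+1}$. Writing $\Sigma=\sum_{i<L}2^{-i}\,\mathrm{Opt}(2^i)\ge4$, we obtain $F_*\le48\Sigma+5\le50\Sigma$. ∎

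### 5.2 What the curves do not determine

**Theorem 4.** *Let $D=R=0$.*

*(a) For every integer $K\ge2$, there are two systems, with arbitrarily long horizon, that have the same MTBF $\mu\in[K^KC,4K^KC]$ and the same complete sheet. One has $w^*\le5C$ and the other has $w^*\ge KC/12$.*

*(b) For every $k\ge1$, there are systems with arbitrarily large $G$ in which*
$$F_k(\mathcal S^*)\ge\frac{G^{1/(k+1)}}{36\sqrt{k+1}}\,\mathrm{Opt}(C).$$

*Proof.* Take $C=1$ and integers $K,b\ge2$. A *cell* consists of blocks $0,\dots,K$, where block $l$ has $b^l$ consecutive candidate dates. A fault strikes the date of block $0$ with probability $1$. It strikes each date of a block $l\ge1$ with probability $b^{-2l}/K$, independently.

Concatenate any number of cells, and place their dates at $2,4,\dots,H-2$. The information is the past faults. In the *fading* system, each cell lists its blocks in the order $0,\dots,K$. The *rising* system is its image under $t\mapsto H-t$.

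There are no echoes. A cell has between $1$ and $2$ faults on average, and $b^K\le\mu\le4b^K$.

**The complete sheets are equal.** Whether a date $t$ is covered is decided by time $t-1$, hence independently of the fault at $t$. So the expected number of misses depends only on the probability that each date is covered.

Given a predictor for one system, simulate a whole run of it at time $0$, using random bits. Reflect its windows. Slide each window to the right until it starts at the first candidate date it contains, and discard those that contain none. This gives a predictor for the other system, with no more alarms and no more misses in expectation.

**The fading system has $w^*\le5$.** Complete a checkpoint at each date of block $0$, and take no other. A fault in block $l$ destroys at most $2(b+\dots+b^l)\le4b^l$ units of work. The expected wasted time per cell is at most

$$1+\sum_{l=1}^K\frac{b^{-l}}K\cdot4b^l=5.$$

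**The rising system has $w^*\ge K/12$ when $b=K$.** Give each date $t$ the slot $(t-2,t]$. For odd $l<K$, consider the stretch formed by the slots of block $l+1$ followed by those of block $l$. It is free of faults with probability at least $1/2$. Condition on the earlier faults and on the random choices of the strategy.

If the fault-free run contains a complete checkpoint within the stretch, the expected waste there is at least $1/2$. Suppose that it does not. With probability at least $b^{-l}/(2K)$, the first fault of the stretch lies in block $l$. All the slots of block $l+1$, of total length $2b^{l+1}$, are then wasted. The expected waste is at least $b/K=1$.

Each cell has $\lfloor K/2\rfloor$ disjoint stretches. Hence $w^*\ge\lfloor K/2\rfloor/4\ge K/12$, which proves (a).

**Few entries give a poor guarantee.** For (b), use the fading system with $K=k+1$ and $b$ large. Take $J\subseteq\mathcal S^*$ with $|J|\le k$. Along its hull, $m$ goes from $1$ to $0$ in at most $K$ steps.

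Define the *rank* of $m$ as the number of $l\in\{0,\dots,K\}$ with $m<b^{-l}/(4K)$. The rank goes from $0$ to $K+1$, so some step $j$ raises it by at least $2$. If $l\le K-1$ is the rank of $m_{j-1}$, then

$$m_{j-1}\ge\frac{b^{-l}}{4K},\qquad m_j<\frac{b^{-l-1}}{4K},\qquad m_{j-1}-m_j\ge\frac{b^{-l}}{8K}.$$

Predictor $j$ misses at most $2m_j$ faults per cell on average. It must therefore cover, on average, at least half the dates of block $l+1$. On the other hand, it covers at most $2a_j(1+I_j/2)$ dates per cell on average. So

$$2a_j+v_j\ge b^{l+1}/2 .$$

If $j$ is the last vertex, the same holds with $a_j=0$ and $v_j=\mu$.

There are two cases. If $a_j\ge b/8$, then $F(J)\ge b/8$. Otherwise $v_j\ge b^{l+1}/4$. By concavity, $h_J'\ge(m_{j-1}-m_j)/x_j$ on $(0,x_j)$, so $F(J)\ge\sqrt{2v_j(m_{j-1}-m_j)}$. In both cases,

$$F(J)\ge\sqrt{b/(16K)} .$$

Finally $4\le\mathrm{Opt}(1)\le9$, so $\sqrt{2b^K}/9\le G\le b^{K/2}$. This proves (b). ∎

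In part (a), $K$ has order $\log(\mu/C)/\log\log(\mu/C)$. It also has order $\log G/\log\log G$, where $G$ is the gain of the fading system. Any upper and lower bounds on $w^*$ computed from the MTBF and the complete sheet must differ by a factor at least $K/60$ on these systems. So the factor in Theorem 3(a) has the best possible order, whatever formula is used.

The example also explains the gap. The curves of these two systems are unchanged when time is reversed. But a checkpoint only helps against the faults that come after it.

## 6 Related work

The closest work is [1], from which we take the window model and the lead-time convention. It optimizes three strategies for a single predictor, through an approximate analysis checked by simulations. With one predictor, Vote has the same two-mode structure as the strategy WithCkptI of [1]. That paper also allows proactive checkpoints to have their own duration, which we do not.

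Exact-date predictions are studied in [11, 2]. In [2] it is shown, within a family of periodic policies, that an alarm should be ignored early in the period. Bouguerra et al. [5] also combine proactive and periodic checkpoints. Bautista-Gomez et al. [3] choose among several detectors of silent errors, which report errors after they occur.

Checking at a rate proportional to the square root of a known hazard rate is classical. See Keller [12], who also gives a minimax solution without predictors, and Ling, Mi and Lin [13] for checkpoints. Integrating that rule is what produces a Bhattacharyya coefficient. The use of the ROC convex hull to select classifiers is due to Provost and Fawcett [14]. To our knowledge, Theorems 1 and 2 are the first matching upper and lower bounds for checkpointing from the figures of an arbitrary family of window predictors.

Boixaderas et al. [4] argue from field data that precision and recall are insufficient to evaluate a fault predictor. Chakravertty and Rayyan [8] measure when predictions beat periodic checkpoints on cloud instances. Theorems 3 and 4 quantify how much these metrics can leave undetermined.

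Some of our tools have known models. The randomly shifted clock is a standard rounding device in online algorithms [7]. Inequality (2) is the usual duality between covering and packing for intervals. The decomposition across scales in Lemma 2 is in the spirit of $K$-divisibility in interpolation theory [6]. The geometric blocks of Theorem 4 resemble the hard instances for online facility location [10], where the same $\log/\log\log$ order appears.

## 7 Conclusion

We have studied what the usual figures of fault predictors imply for checkpointing, with a single checkpoint duration and an otherwise arbitrary fault process. The main conclusions are as follows.

- One formula bounds the waste for any family of predictors, whatever their dependence. A weighted vote on the period achieves it.
- For long jobs, no strategy can guarantee a better leading term when windows have positive length. When $C+D+R\le\mu$, none can improve the guarantee by more than a universal factor.
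- In particular, a predictor with $I>0$ improves the guaranteed leading term exactly when $I<p\mu$. The setting $I=3000$ s, $p=0.4$, $\mu=7500$ s lies on this threshold. It is the one in which [1] found it best to ignore predictions, for Weibull faults of shape $0.7$.
- Up to fixed costs per fault, complete curves determine the optimal waste within a tight factor $\Theta(\log G/\log\log G)$. The factor is constant under the growth condition of Theorem 3(b).
- Out of a possible gain $G$, the best $k$ operating points guarantee a gain of order $G^{k/(k+1)}$, for fixed $k$ and up to fixed costs per fault. This exponent is tight for formula (1).

Several questions remain open. The constant in Theorem 2(b) is certainly far from the best one. Predictors with different checkpoint durations are not covered. Finally, [1] also asks for the distribution of the faults inside the windows, and we do not know how much of the remaining factor this information removes.

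## References

[1] G. Aupy, Y. Robert, F. Vivien, D. Zaidouni. Checkpointing strategies with prediction windows. arXiv:1302.4558, 2013.

[2] G. Aupy, Y. Robert, F. Vivien, D. Zaidouni. Checkpointing algorithms and fault prediction. *J. Parallel Distrib. Comput.*, 2014. arXiv:1302.3752.

[3] L. Bautista-Gomez, A. Benoit, A. Cavelan, S. K. Raina, Y. Robert, H. Sun. Coping with recall and precision of soft error detectors. *J. Parallel Distrib. Comput.*, 2016.

[4] I. Boixaderas et al. Cost-aware prediction of uncorrected DRAM errors in the field. *SC*, 2020.

[5] M. S. Bouguerra et al. Improving the computing efficiency of HPC systems using a combination of proactive and preventive checkpointing. *IPDPS*, 2013.

[6] Yu. A. Brudnyi, N. Ya. Krugljak. *Interpolation Functors and Interpolation Spaces I*. North-Holland, 1991.

[7] N. Buchbinder, J. Naor. The design of competitive online algorithms via a primal–dual approach. *Found. Trends Theor. Comput. Sci.*, 2009.

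[8] A. Chakravertty, M. Rayyan. Argus: a real-EKS study of when predicting spot interruptions beats simple checkpointing. arXiv:2609.39067, 2026.

[9] J. T. Daly. A higher order estimate of the optimum checkpoint interval for restart dumps. *Future Gener. Comput. Syst.*, 2006.

[10] D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 2008.

[11] A. Gainaru, F. Cappello, M. Snir, W. Kramer. Fault prediction under the microscope: a closer look into HPC systems. *SC*, 2012.

[12] J. B. Keller. Optimum checking schedules for systems subject to random failure. *Management Science* 21(3), 1974.

[13] Y. Ling, J. Mi, X. Lin. A variational calculus approach to optimal checkpoint placement. *IEEE Trans. Computers*, 2001.

[14] F. Provost, T. Fawcett. Robust classification for imprecise environments. *Machine Learning*, 2001.

[15] J. W. Young. A first order approximation to the optimum checkpoint interval. *Comm. ACM*, 1974.
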